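# HOW MANY EXPERTS DOES IT TAKE TO MEASURE INCOMPLETENESS: THE PRICE OF "EITHER-OR" ANSWERS IN THE DEMPSTER-SHAFER APPROACH

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chokr and Kreinovich showed that the number of questions per event needed to complete a Dempster-Shafer knowledge is a maximum entropy. They suggested finding the masses by polling experts. We ask how large the poll must be to give this entropy within a small error $\varepsilon$, when the number $n$ of possible worlds is large.

For $\varepsilon\ge(\ln n)^4/n$, substituting the observed frequencies requires $O(n/\varepsilon)$ experts, and if each expert names one world, a factor $\ln n$ can be saved. We construct an example in which each expert names at most two worlds and this saving almost disappears. For $\varepsilon\le(\ln\ln n)^{-9}$, every method needs $\Omega\big(n/(\varepsilon(\ln\ln n)^{10})\big)$ experts. For $\varepsilon\ge(\ln\ln n)^{-7}$ and statements of at most $K$ worlds, where $K\ge2$ is fixed, the necessary and sufficient number is $(n/\ln n)\exp(\varepsilon^{-\Theta(1)})$.

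*Keywords:* complexity of knowledge acquisition, Dempster-Shafer formalism, entropy estimation, lower bounds.

## 1. A SHORT INTRODUCTION TO THE PROBLEM

**Incompleteness can be measured.** Suppose that our knowledge about a repeating event is given in Dempster-Shafer (DS) form. Chokr and Kreinovich (1994) proved that the limiting number of binary questions per event needed to learn the outcomes is the largest entropy of a distribution consistent with this knowledge. This quantity is now a standard measure of uncertainty (Harmanec and Klir, 1994). Given the masses, it can be computed in polynomial time (Vu, Destercke and Pichon, 2026).

**Measuring it also costs something.** To obtain the masses, Chokr and Kreinovich propose asking experts for statements and counting how often each statement occurs. They also point out that experts are expensive. If we only want to budget an update, we need just one number, the entropy. Can we get it from a much smaller poll?

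For ordinary probabilities we can: Shannon's entropy can be estimated from about $\ln n$ times fewer observations than substitution of frequencies requires. One might expect the same for DS knowledge, at least when the statements are short.

**What we prove.** This expectation is wrong at high accuracy, even if the vaguest answer allowed is "either $u$ or $v$". The cost of accuracy grows exponentially in a power of $1/\varepsilon$ until almost all of the logarithmic saving is gone. For statements of bounded size we also give an estimator whose cost has the same form.

**The plan** is as follows. Section 2 states the problem and recalls the probabilistic case. Section 3 gives the lower bound, and Section 4 the upper bound. All proofs are in Section 5.

## 2. THE PROBABILISTIC CASE REVISITED

**Definitions.** Let $W$ be a set of $n$ *worlds*. A *DS knowledge* assigns masses $m(E)\ge0$, with sum 1, to nonempty subsets $E\subseteq W$. Sets of positive mass are called *statements*. A *rule* $z$ assigns to each $E$ a probability distribution $z_E$ on $E$. The distributions $p_v=\sum_E m(E)z_E(v)$ are called *consistent* with $m$. The *entropy* $S(m)$ is the largest value of $H(p)=-\sum p_v\ln p_v$ among them.

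A *poll of $T$ experts* is a sequence of $T$ independent statements drawn from $m$. Let $T_K(n,\varepsilon)$ be the least $T$ for which some estimator, possibly randomized, is within $\varepsilon$ of $S(m)$ with probability at least $2/3$, for every $m$ whose statements have at most $K$ elements.

*Comment.* The number of questions per event is $S(m)/\ln2$. The choice of units affects only constants.

**When every expert names one world.** For $K=1$ we are estimating Shannon's entropy. Valiant and Valiant (2011) showed that a small fixed error takes $\Theta(n/\ln n)$ observations. Jiao et al. (2015) and Wu and Yang (2016) found that, for $T$ at least of this order, the best root mean square error has order
$$\frac{n}{T\ln n}+\frac{\ln n}{\sqrt T}.$$
In particular, $T_1(n,\varepsilon)=O\big(n/(\varepsilon\ln n)+\varepsilon^{-2}\ln^2n\big)$. To our knowledge, the best published lower bounds for $K\ge2$ are those inherited from this case.

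**What substitution gives.** The classical bound for substitution carries over to arbitrary statements.

**PROPOSITION.** *If $\hat m$ is the vector of observed frequencies, then*
$$\mathbb E|S(\hat m)-S(m)|\le \frac nT+\frac{1+\ln n}{\sqrt T}.$$
*Hence $T_K(n,\varepsilon)=O(n/\varepsilon+\varepsilon^{-2}\ln^2n)$, uniformly in $K$.*

## 3. DEMPSTER-SHAFER CASE: THE LOWER BOUND

**MAIN THEOREM.** *There are absolute constants $c,\varepsilon_0>0$ and $n_0$ such that, for all $n\ge n_0$, $0<\varepsilon\le\varepsilon_0$ and $K\ge2$,*
$$T_K(n,\varepsilon)\ \ge\ \frac{cn}{\varepsilon}\,\min\left\{\frac{\exp(c\,\varepsilon^{-1/8})}{\ln n},\ \frac1{(\ln\ln n)^{10}}\right\}.$$

**Why two worlds are worse than one: an informal explanation.** A statement $\{u,v\}$ works like a pipe through which probability can move between $u$ and $v$. The entropy depends on whether a surplus at one end of a network of pipes can reach a shortage at the other end. A small poll shows only tree-shaped fragments of the network.

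Suppose that two kinds of worlds, $X$ and $O$, can be told apart only by large fragments, and that only $X$ carries the surplus. We can attach a new layer in two ways. Either every new world has a small share of its pipes leading to $X$, or a small share of the new worlds have all their pipes leading to $X$. If each new world has a narrow outlet, the first arrangement transmits the surplus and the second almost blocks it. But to see the difference, we need *two* large fragments meeting at one world.

We repeat this step $r$ times without losing any of the surplus. The fragments needed then have size $2^r$, while the difference in entropy is still of order at least $r^{-8}$.

*Comments.* 1. The theorem places no restriction on the estimator's running time.

2. Networks that look alike locally are a known source of lower bounds for matchings (Kuhn, Moscibroda and Wattenhofer, 2016; for sampled edges, Kapralov et al., 2020). The closest idea is that of Behnezhad, Roghani and Rubinstein (2023), who hide a few important edges among many others along a chain of levels. They bound the number of queries of a local algorithm. A poll shows nearly $n$ fragments at once, so we need exact agreement of the statistics of exponentially large trees. This is Lemma 2 below.

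3. The first layer uses moment matching, as in Wu and Yang (2016), with nodes modeled on those of Špalek (2008).

## 4. FOR SHORT STATEMENTS, THE LOWER BOUND HAS THE RIGHT FORM

**THEOREM 2.** *For each fixed $K$ there are constants $C,\varepsilon_0>0$ and $n_0$ such that, for all $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$,*
$$T_K(n,\varepsilon)\le\frac n{\ln n}\exp(C\varepsilon^{-3}).$$

Comparing our three bounds gives the following.

**COROLLARY.** *Fix $K\ge2$, and let $n$ be sufficiently large.*

1. *If $(\ln\ln n)^{-7}\le\varepsilon\le\varepsilon_0$, then*
$$\frac n{\ln n}\exp(c\varepsilon^{-1/8})\le T_K(n,\varepsilon)\le\frac n{\ln n}\exp(C\varepsilon^{-3}).$$
2. *If $(\ln n)^2/n\le\varepsilon\le(\ln\ln n)^{-9}$, then substitution uses the optimal number of experts up to a factor $O((\ln\ln n)^{10})$. This also holds when the size of statements is unrestricted.*
3. *The smallest error that a poll of $n$ experts guarantees with probability $2/3$ lies between $c(\ln\ln n)^{-10}$ and $C(\ln\ln n)^{-1/3}$.*

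*Comments.* 1. For $K=1$, the error in part 3 is $O(1/\ln n)$. So allowing a second world replaces $\ln n$ by a power of $\ln\ln n$, and allowing any fixed number of further worlds can change only the power.

2. We do not determine the exact exponents, and Theorem 2 does not cover statements of unbounded size.

3. Our estimator combines three known tools. The first is the method of Frank and Wolfe (1956), which Vu et al. (2026) apply to known masses. The second is local simulation of an iterative algorithm (Parnas and Ron, 2007). The third is extrapolation of Poisson counts (Efron and Thisted, 1976; Orlitsky, Suresh and Wu, 2016).

## 5. PROOFS

We write $\mathrm{KL}$ for relative entropy. The *distance* between two probability laws is their total variation distance.

### Proof of the Proposition

Take an optimal rule and its distribution $p$. The rule uses only the least probable worlds of each statement, since otherwise moving a little mass would increase the entropy.

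Apply this rule independently to the polled statements $E_1,\dots,E_T$. We get independent worlds $v_1,\dots,v_T$ with law $p$. Their empirical distribution $\hat p$ is consistent with $\hat m$. Every $p'$ consistent with $\hat m$ satisfies
$$H(p')\le\sum_vp'_v\ln\frac1{p_v}\le\frac1T\sum_j\max_{v\in E_j}\ln\frac1{p_v}=\frac1T\sum_j\ln\frac1{p_{v_j}}=:V.$$
Thus $H(\hat p)\le S(\hat m)\le V$.

The difference $V-H(\hat p)=\mathrm{KL}(\hat p\|p)$ is at most $\sum(\hat p_v-p_v)^2/p_v$, whose mean is at most $n/T$. Also $\mathbb EV=S(m)$. Finally, $T\operatorname{Var}V\le\sum p_v\ln^2(e/p_v)\le\ln^2(en)$, because $\ln^2(eu)$ is concave for $u\ge1$. Q.E.D.

### Proof of the Main Theorem

It is enough to treat $K=2$. Fix an integer $r$ with $1\le r\le\log_2\log_2n$, and put
$$L=\lceil2^{1-r}\log_2n\rceil\ge2,\qquad\beta=\frac1{8(r+1)},\qquad s=\frac\beta{4r},\qquad h=2r+4.$$
All implied constants are absolute, and all $o(1)$ terms are uniform in $r$.

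**Step 1: hiding one bit in a count.**

**Lemma 1.** *There are laws $\nu_X,\nu_O$ on $\{0\}\cup[1,L^2]$, with means $O(1)$, such that $\nu_X(0)=0$ and $\alpha:=\nu_O(0)=\Omega(1)$. For $0\le a\le1/(11L)$, the mixtures of $\mathrm{Poisson}(a\lambda)$ over $\lambda\sim\nu_X$ and over $\lambda\sim\nu_O$ are at distance at most $2^{-L}$.*

*Proof.* Take the nodes $\{0,2,3\}\cup\{1^2,\dots,L^2\}$. The divided-difference coefficients $\gamma_t\propto\prod_{t'\ne t}(t-t')^{-1}$ satisfy $\sum\gamma_tt^j=0$ for $0\le j\le L$. Normalize them so that $\gamma_0=1$. For $t\neq0$ we then have $|\gamma_t|=\prod_{t'\ne0,t}t'/|t-t'|$. So $|\gamma_2|,|\gamma_3|=O(1)$, and
$$|\gamma_{j^2}|=\frac{6}{|(j^2-2)(j^2-3)|}\cdot\frac{2(L!)^2}{(L-j)!(L+j)!}=O(j^{-4}).$$
Hence $\sum|\gamma_t|(1+t)=O(1)$. Let $\nu_O$ and $\nu_X$ be the normalized positive and negative parts of $\gamma$. This gives the first assertion.

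Expand the Poisson probabilities in powers of $a\lambda$. Terms of degree at most $L$ cancel, so the distance is at most
$$\sum_{j>L}\frac{(2aL^2)^j}{j!}\le\sum_{j>L}(2eaL)^j\le2^{-L}.\qquad\text{Q.E.D.}$$

**Step 2: two networks of types.** There are $h$ layers, numbered $-1,0,\dots,2r+2$. Each layer has several *types*, whose weights $\pi(a)$ sum to 1. Each type outside layer $-1$ has a *predecessor law* on the types of the previous layer.

Layers $-1$ and $0$ have types $X$ and $O$, with weights $\beta$ and $1-\beta$. In layer 0, the predecessor of each type is the type with the same name.

Put $w_0=1$ and $w_{i+1}=(w_i-\beta)/(1-s)$. Then $1-i\beta\le w_i\le1$. For $0\le i<r$, define:

| Layer | Type | Weight | Predecessor law |
|---|---|---|---|
| $2i+1$ | $M$ | $\beta$ | $sX+(1-s)O$ |
| $2i+1$ | $X'$ | $s(w_{i+1}-\beta)$ | $X$ |
| $2i+1$ | $O'$ | $(1-s)(w_{i+1}-\beta)$ | $O$ |
| $2i+1$ | $D_i$ | $\beta-sw_{i+1}$ | $X$ |
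| $2i+2$ | $X$ | $\beta$ | $M$ |
| $2i+2$ | $O$ | $w_{i+1}-\beta$ | $sX'+(1-s)O'$ |

Each $D_i$ is repeated in all later layers up to $2r+1$, with the same weight and with its previous copy as predecessor.

Layer $2r+1$ has the same types and weights as layer $2r$. It comes in two variants:

- In the *closed* variant, $X$ has predecessor $X$, and $O$ has predecessor $O$.
- In the *open* variant, both have predecessor law $(\beta/w_r)X+(1-\beta/w_r)O$.

Layer $2r+2$ has one type, whose predecessor law is the weight distribution of layer $2r+1$.

For $a$ in one layer and $b$ in the next, let $\kappa(a,b)=\kappa(b,a)$ be the probability of $a$ in the predecessor law of $b$, divided by $\pi(a)$. The weighted mixture of the predecessor laws reproduces the weights of the previous layer. For the first four rows of the table, this says that $sw_{i+1}+(\beta-sw_{i+1})=\beta$ and $(1-s)w_{i+1}=w_i-\beta$. Therefore, for each type $a$ and each adjacent layer,
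$$\sum_b\pi(b)\kappa(a,b)=1.\tag{1}$$
If $\kappa(a,b)>0$, one of the two weights is at least $\beta/2$. So (1) gives $\kappa\le2/\beta$.

A *pattern* is a finite rooted tree whose vertices are assigned to layers, with neighbors in adjacent layers. Some of its vertices in layer $-1$ may carry a *mark*, $X$ or $O$. Give the root type $a$, and give the other vertices independent types $\sigma_u$ drawn from $\pi$. Put
$$f_\tau(a)=\mathbb E\Big[\mathbf 1\{\text{all marks agree with the types}\}\prod_{uv\in\tau}\kappa(\sigma_u,\sigma_v)\Big].$$

**Lemma 2.** *(a) Let $0\le i\le r$. Suppose that $\tau$ has fewer than $2^i$ marks and is rooted in a layer $\ge2i$. Then, in either variant, $f_\tau$ is constant on the types other than $D_0,\dots,D_{i-1}$.*

*(b) If $\tau$ has fewer than $2^r$ marks, then $f_\tau$ is the same in both variants.*

*Proof.* Apart from a possible mark at the root, $f_\tau(a)$ is the product, over the subtrees $\tau'$ at the children, of the factors
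$$\sum_b\pi(b)\kappa(a,b)f_{\tau'}(b).$$
By (1) these are averages. In particular, $f_\tau\equiv1$ if there are no marks. This proves (a) for $i=0$.

For $i\ge1$ we use induction on the size of $\tau$, simultaneously for all $i$. The claim is trivial for a root in the last layer. Between layers $2i$ and $2r+1$, the types $D_0,\dots,D_{i-1}$ are adjacent only to their own copies. So, by induction, a child in a layer $\ge2i$ contributes a factor that is constant on the remaining types.

The only other case is a root in layer $2i$ with a child subtree $\tau'$ rooted in layer $2i-1$. Its factors at $X$ and $O$ agree exactly when
$$f_{\tau'}(M)=sf_{\tau'}(X')+(1-s)f_{\tau'}(O').\tag{2}$$
Consider the factors that make up $f_{\tau'}$. A child in layer $2i$ gives equal values at $M,X',O'$, by induction. A child in layer $2i-2$, with function $g$, gives the values
$$sg(X)+(1-s)g(O),\qquad g(X),\qquad g(O).$$
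These satisfy the linear relation in (2). By induction they are all equal if that child's subtree has fewer than $2^{i-1}$ marks. At most one child has $2^{i-1}$ or more marks. So at most one factor is nonconstant, and (2) follows.

For (b), use induction on the size again. The variants differ only in how $X$ and $O$ are averaged between layers $2r$ and $2r+1$. By (a), the two values being averaged are equal. Q.E.D.

**Step 3: the random knowledge.** Put $n_1=\lfloor(n-1)/h\rfloor$ worlds in each layer, and give them independent types $\sigma_u$ drawn from $\pi$. For each $u$ in layer $-1$, also draw $\lambda_u\sim\nu_{\sigma_u}$ independently. Set $\Lambda=1/s+1/\alpha=O(r^2)$ and
$$c_{-1}=1/\alpha,\qquad c_{2i}=1/s\ \ (0\le i<r),\qquad c_{2r+1}=2\beta,\qquad c_{2r+2}=0.$$
All other $c_j$ equal 1.

We define unnormalized masses $\mu$, with total $|\mu|$. For $u$ in layer $j$ and $v$ in layer $j+1$, put
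$$\mu(\{u,v\})=c_j\kappa(\sigma_u,\sigma_v)/n_1.$$
Define the *target* $t_u=\Lambda+(\lambda_u-1)_+/\alpha$ in layer $-1$, and $t_u=\Lambda$ elsewhere. Define the *surplus*
$$d_u=\begin{cases}\mathbf 1\{\lambda_u>0\}/\alpha&\text{in layer }-1,\\-(1-\alpha)/\alpha&\text{in layer }0,\\-\beta&\text{in layer }2r+2,\\0&\text{elsewhere.}\end{cases}$$
For $u$ in layer $j$, put $\mu(\{u\})=t_u+d_u-c_j$. This is nonnegative, and outside layer $-1$ it does not depend on the types.

**Step 4: the entropies differ.** Consider the frequencies of all types, the frequency of $\lambda_u>0$, and the averages of $t_u$ and $t_u\ln t_u$ in layer $-1$. By Chebyshev's inequality, with probability $1-o(1)$ all of them are within $n^{-1/3}$ of their expectations. We work on this event.

All parameters and inverse weights are bounded by a fixed power of $\ln n$. So we may calculate with the expected frequencies, at an error of $O(n^{-1/4})$ per world. We write $\approx$ for equality in this sense.

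Call the total mass assigned to a world its *load*. If every pair goes to its world in the earlier layer, then by (1) the loads are $\approx t_u+d_u$. Since $\Pr(\lambda_u>0)=1-\alpha+\alpha\beta$, we have $\sum d_u\approx0$. Thus $|\mu|\approx\sum t_u=O(n_1r^3)$.

Put $p^0_u=t_u/\sum_vt_v$. Its entropy is within $O(n^{-1/4})$ of a nonrandom number $H_0$, which is the same in both variants.

*Open variant.* Move the following masses to the world in the later layer:

- every pair starting at a world of layer $-1$ with $\lambda_u>0$;
- every pair leading from $X$ to $M$, or from $M$ to the next $X$;
- every pair leading forward from an $X$-world of layer $2r$;
- the fraction $1/(2w_r)\le1$ of every pair leading forward from an $X$- or $O$-world of layer $2r+1$.

In layer 0, an $O$-world receives $(1-\alpha)/\alpha$, which cancels its shortage. An $X$-world receives one unit more and passes that unit on. Each later $M$- or $X$-world up to layer $2r$ receives and passes on one unit. Each $X$- or $O$-world of layer $2r+1$ receives and passes on $\beta/w_r$. Each world of the last layer receives $\beta$. So all loads become $\approx t_u$, and
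$$S(\mu/|\mu|)\ge H_0-n^{-1/5}.\tag{3}$$

*Closed variant.* Let $Y$ consist of the worlds of types $X,M,X',D_0,\dots,D_{r-1}$ in layers $-1,\dots,2r+1$. Then $\sum_Yd_u\approx n_1\beta$.

Only two kinds of pairs lead forward out of $Y$. Those from $X'$ to $O$ have total mass at most $n_1rs=n_1\beta/4$. Those into the last layer have total mass at most $n_1\cdot2\beta\cdot(r+1)\beta=n_1\beta/4$. So, up to the same errors, the statements contained in $Y$ have mass at least $\sum_Yt_u+n_1\beta/2$. Every consistent $p$ therefore satisfies
$$p(Y)-p^0(Y)=\Omega(r^{-4}).$$
Now use the identity
$$H(p)=H(p^0)+\sum_u(p^0_u-p_u)\ln(t_u/\Lambda)-\mathrm{KL}(p\|p^0).$$
If $t_u>\Lambda$, then $\mu(\{u\})=t_u$, so $p_u\ge p^0_u(1-O(n^{-1/4}))$. Hence the middle sum is at most $n^{-1/5}$. By Pinsker's inequality, $\mathrm{KL}(p\|p^0)\ge2(p(Y)-p^0(Y))^2$. So, for an absolute constant $c_*>0$,
$$S(\mu/|\mu|)\le H_0-c_*r^{-8}.\tag{4}$$

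**Step 5: the polls look alike.** Put $\delta=c'/(r^2L)$, where $c'$ is a small absolute constant. In a *Poisson poll*, each statement $E$ occurs an independent $\mathrm{Poisson}(\delta\mu(E)/\Lambda)$ number of times.

**Lemma 3.** *For small enough $c'$ and large $n$, the laws of the Poisson poll in the two variants, averaged over $\mu$, are at distance at most $1/4$.*

*Proof.* Singleton counts outside layer $-1$ carry no information. In layer $-1$, apply Lemma 1 with $a=\delta/(\alpha\Lambda)\le\delta$. It shows that the laws of a singleton count for types $X$ and $O$ have a common part of mass $1-2^{-L}$. So these counts can be simulated from the following information: each world of layer $-1$ is independently *marked* with probability $2^{-L}$, and a mark shows its type.

It therefore suffices to compare observations $o$ consisting of the marks and the multigraph of polled pairs. Call $o$ *good* if the multigraph is a forest and each component has fewer than $2^r$ marks.

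Given the types, a pair has expected count at most $\delta\kappa/n_1$. By (1), the product of $\kappa$ over a tree has mean 1. Over a cycle it has mean at most $2/\beta$. So the expected number of cycles, including double edges, is at most
$$\sum_{k\ge2}h(2\delta)^k\cdot2/\beta=O(\delta^2r^2).$$
There are at most $4^k$ rooted plane trees with $k$ edges. So the expected number of subtrees with $2^r$ specified marked vertices is at most
$$n\sum_{k\ge0}4^k(2\delta)^k2^{k+1}\,2^{-L2^r}=O(1/n).$$
Thus $o$ is good except with probability $O(\delta^2r^2)+o(1)$.

The likelihood $\Pr(o\mid\sigma)$ contains the factor $\exp\big(-(\delta/\Lambda)\sum\mu(\{u,v\})\big)$, which depends on the types. Write the vector of type counts in layer $j$ as $n_1\pi+\xi_j$, and let $\kappa_j$ be the matrix of $\kappa$ between layers $j$ and $j+1$. By (1), this factor is a constant times $e^{-U}$, where
$$U=\frac{\delta}{\Lambda n_1}\sum_jc_j\,\xi_j^{\mathsf T}\kappa_j\,\xi_{j+1}.$$
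The term involving the last layer vanishes. Every other $\kappa_j$ has at most three nonzero entries in each row and column, so its operator norm is at most $6/\beta$. Hence
$$|U|\le\frac{6\delta}{\beta}\sum_j\frac{\|\xi_j\|_2^2}{n_1}.$$
The vectors $\xi_j$ are independent, and $\mathbb E\|\xi_j\|_2\le\sqrt{n_1}$. The bounded differences inequality gives $\Pr\big(\|\xi_j\|_2\ge(1+t)\sqrt{n_1}\big)\le e^{-t^2}$. It follows that
$$\mathbb Ee^{|U|}\le(1+O(\delta/\beta))^h=1+O(\delta r^2).$$

In each variant, define $\widetilde P(o)=\mathbb E[e^U\Pr(o\mid\sigma)]$. It differs from the true law by at most $\mathbb E|e^U-1|=O(\delta r^2)$ in $\ell_1$ norm. For good $o$,
$$\widetilde P(o)=C(o)\prod_{\text{components }\tau}\ \sum_a\pi(a)f_\tau(a),$$
where $C(o)$ does not depend on the variant. By Lemma 2(b), neither does the product. So the distance between the true laws is $O(\delta r^2)+o(1)\le1/4$. Q.E.D.

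**Step 6: conclusion.** Choose
$$r=\min\big\{\lfloor\log_2\log_2n\rfloor,\ \lfloor(c_*/(3\varepsilon))^{1/8}\rfloor\big\},\qquad\theta=3\varepsilon r^8/c_*\le1.$$
Let $m$ consist of $\theta\mu/|\mu|$, together with mass $1-\theta$ on the singleton of an unused world. Then $S(m)=H(\theta,1-\theta)+\theta S(\mu/|\mu|)$. By (3) and (4), an estimate of $S(m)$ within $\varepsilon$ identifies the variant, except with probability $o(1)$.

Suppose that $T\le\delta n/(8\theta)$ experts suffice. With probability $1-o(1)$, at most $\delta n/4$ of their statements come from $\mu$, while the Poisson poll contains more than $\delta n/4$ statements. Given their number, the latter, taken in random order, are independent draws from $\mu/|\mu|$.

So from the Poisson poll we can simulate the $T$ experts and identify either variant with probability at least $2/3-o(1)$. This forces a distance of at least $1/3-o(1)$, contrary to Lemma 3. Therefore
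$$T_2(n,\varepsilon)>\frac{\delta n}{8\theta}=\Omega\Big(\frac{n\,2^r}{\varepsilon\,r^{10}\ln n}\Big).$$
The two possible values of $r$ give the two terms of the minimum. Q.E.D.

### Proof of Theorem 2

Here implied constants may depend on $K$, and the notation of the previous proof is no longer in use. It suffices to achieve error $O(\varepsilon)$. Put
$$q=\lceil\varepsilon^{-4}\rceil,\qquad I=\lceil\varepsilon^{-2}\ln(1/\varepsilon)\rceil,\qquad B=(2Kq)^{2I}=\exp(O(\varepsilon^{-3})).$$
If $B^4>\ln n$, the Proposition already gives the theorem. So assume $B^4\le\ln n$. We will use $T=\lceil nB^4/\ln n\rceil$ experts.

**Step 1: a smoothed problem.** Put $x_v=n\sum_{E\ni v}m(E)$, and ignore worlds with $x_v=0$. Then $x_v\le n$ and $\sum x_v\le Kn$. A rule $z$ has loads $\ell_v=np_v\le x_v$, and we must estimate
$$\Phi=\ln n-S(m)=\min_z\frac1n\sum_v\ell_v\ln\ell_v.$$
For a given rule, put $a_v=\ln(\ell_v+\varepsilon x_v)$ and
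$$J=\frac1n\sum_v(\ell_v+\varepsilon x_v)a_v,\qquad\Psi=\sum_Em(E)\min_{v\in E}a_v,\qquad G=\frac1n\sum_v\ell_va_v-\Psi.$$
We have
$$\Phi-G\le\Psi\le\Phi+K\varepsilon.\tag{5}$$
The left inequality holds because $a_v\ge\ln\ell_v$. For the right one, take optimal loads $\ell^*$. Then $\Psi\le\frac1n\sum\ell^*_va_v\le\Phi+\ln(1+K\varepsilon)$, by Jensen's inequality.

Convexity of $J$ gives $J-\min J\le G$. If $z'$ is another rule, with loads $\ell'$, then $|\ell'_v-\ell_v|\le x_v$. So for $0\le s\le1$, Taylor's formula gives
$$J((1-s)z+sz')\le J(z)+\frac sn\sum_v(\ell'_v-\ell_v)a_v+\frac{Ks^2}{2\varepsilon}.\tag{6}$$

**Step 2: an algorithm that makes ideal inquiries.** Put $t_k=\varepsilon^{-2}e^{-k\varepsilon}$, and let $k_*=O(\varepsilon^{-1}\ln n)$ be the first index with $t_{k_*}\le\varepsilon/n$.

An *ideal inquiry* at $v$ draws an exponential time $\tau$ of rate $x_v$. It returns the number $k$ of indices $j\in\{0,\dots,k_*\}$ with $t_j\ge\tau$. Thus $\Pr(k\le j)=e^{-t_jx_v}$ for $j\le k_*$. It also returns a set. If $k=0$, this set is $\{v\}$. Otherwise it is an independent statement, conditioned on containing $v$.

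The *reading* of the inquiry is $-\ln t_k-\gamma$, where $\gamma$ is Euler's constant. The variable $-\ln\tau-\gamma$ has mean $\ln x_v$ and bounded variance. Moreover, $\mathbb E|\ln t_k-\ln\tau|\le2\varepsilon+\varepsilon^2/x_v$, because
$$\mathbb E(\ln(\tau/t_0))_+\le\varepsilon^2/x_v,\qquad\mathbb E(\ln(t_{k_*}/\tau))_+\le x_vt_{k_*}\le\varepsilon.$$
Also $\Pr(k=0)\le\varepsilon^2/x_v$.

Suppose that we can sample from a rule $z$. To estimate $a_v=\ln x_v+\ln(\ell_v/x_v+\varepsilon)$, make $q$ inquiries at $v$ and apply $z$ to each returned set. Let $\hat y$ be the fraction of cases in which $v$ is chosen. Let $\hat a_v$ be the average reading plus $\ln(\hat y+\varepsilon)$. Since $\ln(y+\varepsilon)$ is $1/\varepsilon$-Lipschitz, we get $\mathbb E|\hat a_v-a_v|=O(\varepsilon+\varepsilon/x_v)$. Hence
$$\sum_Em(E)\sum_{v\in E}\mathbb E|\hat a_v-a_v|=\frac1n\sum_vx_v\,O(\varepsilon+\varepsilon/x_v)=O(\varepsilon).\tag{7}$$

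Define rules recursively. The rule $z^0$ chooses uniformly. With probability $i/(i+1)$, the rule $z^{i+1}$ follows $z^i$. Otherwise it estimates $a_v(z^i)$ for all $v$ in the given set and chooses a world with the smallest estimate.

Let $e_i=J(z^i)-\min J$ and $G_i=G(z^i)$. By (6) and (7),
$$e_{i+1}\le e_i-\frac{G_i}{i+1}+O\Big(\frac\varepsilon{i+1}+\frac1{\varepsilon(i+1)^2}\Big).\tag{8}$$
Since $G_i\ge e_i$, multiplying by $i+1$ and summing over $i<I$ gives $e_I=O(\varepsilon)$. Summing (8) itself over $I\le i<2I$ then shows that the average of these $G_i$ is $O(\varepsilon)$.

A *trial* draws $E$ from $m$, draws $i$ uniformly from $I,\dots,2I-1$, and outputs $Z=\min_{v\in E}\hat a_v(z^i)$. By (5) and (7),
$$|\mathbb EZ-\Phi|=O(\varepsilon).\tag{9}$$

The inquiries of a trial occupy *positions* in a $Kq$-ary tree of depth $2I$, so there are at most $B$ positions. We have $|Z|=O(\ln n)$. The output is 1-Lipschitz in each top-level reading, and all other answers affect it only through the terms $\ln(\hat y+\varepsilon)$. So changing one index $k$ by 1, with any resulting changes below that position, changes $Z$ by at most $\Delta=\varepsilon+\ln(1+1/\varepsilon)$.

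**Step 3: imitating inquiries by a poll.** Take a $\mathrm{Poisson}(T/2)$ number of statements. Give each a uniform position in $\{1,\dots,B\}$ and a uniform slot in $\{1,\dots,K\}$. If the statement has a world $v$ in that slot, put it on the list for that position and that world. These lists are independent. A list for $v$ has length $N\sim\mathrm{Poisson}(\rho x_v)$, where $\rho=T/(2nBK)$. Its entries are independent statements conditioned on containing $v$.

Put $L=\lfloor\ln n/(100B)\rfloor$. For $0\le j\le k_*$, we estimate $e^{-t_jx_v}$ by a function $A_j(N)$.

If $t_j\le\rho$, take $A_j(N)=(1-t_j/\rho)^N$, which is unbiased. Otherwise put $u=\rho/t_j$, let $\Pr(\Gamma=i)=u(1-u)^i$ for $i\ge0$, and take
$$A_j(N)=(-1)^N\,\mathbb E_\Gamma\binom{\min(\Gamma,L)}N.$$
For $N\sim\mathrm{Poisson}(y)$, the mean of $(-1)^N\binom iN$ is $e^{-y}\mathcal L_i(y)$, where $\mathcal L_i$ is the Laguerre polynomial. We use two classical facts (Szegő, 1975):
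$$|\mathcal L_i(y)|\le e^{y/2}\quad(y\ge0),\qquad\sum_iw^i\mathcal L_i(y)=\frac{e^{-yw/(1-w)}}{1-w}\quad(|w|<1).$$
By the second, $\mathbb E_\Gamma\, e^{-y}\mathcal L_\Gamma(y)=e^{-y/u}$, which equals $e^{-t_jx_v}$ when $y=\rho x_v$. By the first, truncating $\Gamma$ at $L$ causes a bias of at most $2(1-u)^L\le2t_j/(L\rho)$. Since $L\rho\ge B^2/(400K)$, we obtain
$$\sum_j\big|\mathbb EA_j(N)-e^{-t_jx_v}\big|\le\frac{4\varepsilon^{-3}}{L\rho}\le\zeta:=\frac{\varepsilon^2}B.\tag{10}$$

Set $A_{-1}=0$, $A_{k_*+1}=1$ and $\omega_k=A_k(N)-A_{k-1}(N)$. To imitate an inquiry, draw $k$ with probability proportional to $|\omega_k|$. Multiply the trial's weight, initially 1, by $\operatorname{sign}(\omega_k)\sum_j|\omega_j|$. Return $\{v\}$ if $k=0$, and a uniform entry of the list otherwise. An empty list forces $k=0$, since $A_j(0)=1$ for $j\ge0$.

Let $\widehat Z$ be the output times the final weight. Since $|A_j|\le2^L$,
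$$|\widehat Z|\le\big(2^{L+1}(k_*+2)\big)^B\,O(\ln n)\le n^{0.01}.\tag{11}$$

Averaged over its list, an imitated inquiry has a signed law of $\ell_1$ norm at most $1+2\zeta$. Replace the ideal inquiries by imitated ones, one position at a time, parents first. Given the earlier answers, summation by parts and (10) show that one replacement changes the mean output by at most $\Delta\zeta$. Hence
$$|\mathbb E\widehat Z-\mathbb EZ|\le B\Delta\zeta(1+2\zeta)^B=O(\varepsilon).\tag{12}$$

**Step 4: averaging.** Run $\lceil\sqrt n\rceil$ trials with the same lists, but with fresh initial statements and fresh coins. Our estimate of $\Phi$ is the average of their values $\widehat Z$. With probability $1-o(1)$, we use at most $T$ statements.

To bound the covariance, compare two trials that share lists with two trials that use independent lists. Run them position by position. Given the past, the two experiments differ only when both trials inquire at the same world $v$.

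*Case $x_v<\sqrt n$.* A top-level position inquires at $v$ with probability at most $x_v/n$. Each step down the tree multiplies this bound by at most $K+1$. Here the 1 accounts for the fallback set $\{v\}$, and the $K$ comes from
$$\sum_u\frac{x_u}n\Pr(v\in E\mid u\in E)\le\frac{Kx_v}n.$$
So, with independent lists, such a coincidence at a given position has probability at most $\sum_{x_v<\sqrt n}(Bx_v/n)^2\le KB^2/\sqrt n$.

*Case $x_v\ge\sqrt n$.* Put $y=\rho x_v\ge\sqrt n/\ln n$. Except with probability $y^{-1/3}$, we have $|N-y|\le y^{2/3}$, and hence $N>L$. Then $A_j(N)=(1-t_j/\rho)_+^N$. So the weight factor is 1, and
$$|A_j(N)-e^{-t_jx_v}|\le\frac1N+\frac{|N-y|}{\min(N,y)}=O(y^{-1/3}).$$
Two trials sharing this list choose the same entry with probability at most $1/N$, and distinct entries are independent. So in either experiment the pair of answers is within distance $O(k_*y^{-1/3})\le n^{-1/7}$ of two independent ideal answers with weight factor 1.

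Summing over positions, the two experiments are at distance at most $B(2n^{-1/7}+KB^2n^{-1/2})\le n^{-1/8}$. By (11), the variance of our estimate is $O(n^{0.02-1/8})=o(\varepsilon^2)$. Chebyshev's inequality, (9) and (12) show that its error is $O(\varepsilon)$ with probability $1-o(1)$. Q.E.D.
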